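# Meta-learners for heterogeneous treatment effects over long horizons: the minimax price of a horizon $\tau$ is $e^{\Theta(\sqrt\tau)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical decisions often concern long treatment sequences, yet risk bounds for meta-learners of heterogeneous treatment effects (HTEs) over time treat the horizon $\tau$ as a constant. We show that the regression-adjusted, inverse-propensity-weighted and doubly robust learners of Frauen, Hess and Feuerriegel (2025) can all have risk exponential in $\tau$, and that this can be avoided. Suppose that propensities are at least $\varepsilon$, and that the base regressions have squared error $n^{-\alpha}$ and magnify label bias by at most $\kappa$. Our look-ahead doubly robust learner then has pointwise risk

$$n^{-\alpha}\exp\Big(2\sqrt{\alpha\,\tau\,\log\kappa\,\log(1/\varepsilon)}\Big)$$

up to a polynomial in $\tau$, provided that the propensities are estimated to accuracy $1/\tau$. A matching lower bound holds for all estimators, so even the constant 2 is sharp. Consistent estimation is therefore possible for horizons of order $\log^2 n$, rather than $\log n$. We find the exact threshold and the minimax exponent at every horizon, including when the effect is easier to learn than the response functions.

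## 1 Introduction

Many therapies are given over dozens of visits. Choosing between two such therapies for a patient requires the effect of a whole treatment sequence given that patient's history. *Meta-learners* estimate this effect by chaining together ordinary regression methods.

Long horizons create two difficulties. (i) **Vanishing overlap:** only a fraction $\varepsilon^{\tau+1}$ of patients may follow a given sequence, so weighting has exponentially large variance. (ii) **Error amplification:** nested regression avoids weights, but each regression is trained on the output of the previous one. If each can magnify an error by a factor $\kappa>1$, the result is again exponential.

Frauen et al. (2025), henceforth FHF, analyze five meta-learners for this task. For their doubly robust (DR) learner, their Theorem 1 bounds the pointwise risk by a multiple of

$$r_{\rm PO}+\sum_{c\in\{\bar a,\bar b\}}\ \sum_{k\le j}r^c_{\pi_k}\,r^c_{\mu_j}.\tag{1}$$

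Here $\bar a,\bar b$ are the two treatment sequences, and $r_{\rm PO}$, $r_\pi$ and $r_\mu$ are the rates for the final regression, the propensities and the response functions. The costs (i) and (ii) are hidden in the constants.

In this paper, we determine the unavoidable part of these costs. Weighting over $L$ steps and then regressing costs $\varepsilon^{-L}$ in variance and $\kappa^{\tau/L}$ in amplification. The two balance when $L$ is of order $\sqrt\tau$. We prove that a tapered version of this rule cannot be improved by any estimator.

Our **contributions** are: (1) We prove a finite-sample risk bound for a family of learners indexed by a look-ahead schedule. For fixed $\tau$, it recovers (1) without the terms $k<j$. (2) We give a schedule that lowers the cost of the horizon from $e^{\Theta(\tau)}$ to $e^{\Theta(\sqrt\tau)}$. (3) We prove a matching minimax lower bound, which holds even in a sequentially randomized trial.

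## 2 Related work

Table 1 compares the learners by their rate at a fixed horizon and by their dependence on the horizon.

**Table 1.** The last column is for base learners with rate $1/n$ and omits polynomial factors in $\tau$. Its first three entries are proved in Proposition 1.

| Learner | Bound for fixed $\tau$ | Worst-case cost of the horizon |
|---|---|---|
| RA (FHF) | $r_{\rm PO}+\sum_k r_{\mu_k}$ | at least $\kappa^{2\tau}$ |
| DR (FHF) | $r_{\rm PO}+\sum_{k\le j}r_{\pi_k}r_{\mu_j}$ | at least $\varepsilon^{-\tau}$ |
| Sequential DR | $r_{\rm PO}+\sum_k r_{\pi_k}r_{\mu_k}$ | at least $\varepsilon^{-\tau}$ |
| **Look-ahead DR (this paper)** | $r_{\rm PO}+\sum_k r_{\pi_k}r_{\mu_k}$ | $\exp\big(2\sqrt{\tau\log\kappa\log(1/\varepsilon)}\big)$, optimal |

**Learners in the static setting:** Kennedy (2023) introduced the stability analysis on which FHF build. Kennedy et al. (2024) give minimax rates under Hölder smoothness. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that products of nuisance errors are unavoidable when only error bounds are known. Further knowledge about the learners can improve on the product (Gu, 2026).

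**Learners in the time-varying setting:** The terms $k<j$ in (1) can be removed by fitting the response functions themselves to DR pseudo-outcomes. This is the sequential double robustness of Luedtke et al. (2017) and Rotnitzky et al. (2017), and we claim no novelty for it. Garriga et al. (2026) prove a pointwise bound with same-time products for survival effects. Hess et al. (2026) address low overlap by reweighting the risk. These guarantees concern a fixed horizon.

**Off-policy evaluation in reinforcement learning:** Our pseudo-outcomes are multi-step DR returns (Jiang and Li, 2016; Thomas and Brunskill, 2016; see also Munos et al., 2016). Multi-step returns are known to counteract unstable function approximation (e.g., Chen et al., 2022). Polynomial dependence on the horizon is possible with non-expansive regressions (Gordon, 1995), or with a Markov state and bounded marginal density ratios (Kallus and Uehara, 2020). We assume neither.

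The closest lower bounds are those of Wang et al. (2021) and Jia et al. (2024). The former obtain exponential error amplification with one-step data. The latter obtain hardness with whole trajectories by repeating the layers of a hard instance. Our construction draws on both ideas. To our knowledge, the subexponential upper bound and its matching lower bound are new.

## 3 Problem setup

**Data-generating process:** We observe $n$ i.i.d. trajectories of covariates, discrete treatments and outcomes. Fix a starting time $t$ and a horizon $\tau$, and number the times $t,\dots,t+\tau$ as stages $k=1,\dots,K$, where $K=\tau+1$. Let $A_k$ be the treatment at stage $k$ and $H_k$ the entire history before it. Let $Y$ be the final outcome and $H_{K+1}$ the whole trajectory.

**Causal estimand:** For treatment sequences $\bar a$ and $\bar b$, the conditional average treatment effect (CATE) is

$$\theta(h)=\mathbb E[Y(\bar a)-Y(\bar b)\mid H_1=h].$$

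For $c\in\{\bar a,\bar b\}$, write $I_k^c=\mathbb 1\{A_k=c_k\}$ and $\pi^c_k(h)=\mathbb P(A_k=c_k\mid H_k=h)$.

**Assumption 1 (Identifiability).** Consistency and sequential ignorability hold, and $\pi_k^c\ge\varepsilon$ for all $k$ and $c$, where $0<\varepsilon\le1/2$.

**Time-varying adjustment:** For a function $Z$ of the trajectory, put

$$T^c_kZ(h)=\mathbb E[Z\mid H_k=h,A_k=c_k]\quad(k\ge1),\qquad T_0Z(h)=\mathbb E[Z\mid H_1=h].$$

If $Z$ was built from data, these operators hold those data fixed. The response functions are $\mu^c_{K+1}=Y$ and $\mu_k^c=T_k^c\mu^c_{k+1}$. The G-formula (Robins, 1986) gives $\theta=\mu_1^{\bar a}-\mu_1^{\bar b}$.

We measure a random function $g$ by

$$\|g\|_*=\sup_h\big(\mathbb E\,g(h)^2\big)^{1/2}.$$

Thus $\|\hat\theta-\theta\|_*^2$ bounds the pointwise risk at every history.

## 4 Meta-learners with a limited look-ahead

### 4.1 Look-ahead adjustment

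Set $\hat\mu^c_{K+1}=Y$. Given nuisance estimates, define for $i<j\le K+1$

$$Z^c_{j:j}=\hat\mu^c_j(H_j),\qquad Z^c_{i:j}=\hat\mu^c_i(H_i)+\frac{I^c_i}{\hat\pi^c_i(H_i)}\big(Z^c_{i+1:j}-\hat\mu^c_i(H_i)\big).\tag{2}$$

This pseudo-outcome applies the DR correction at stages $i,\dots,j-1$ and relies on $\hat\mu_j^c$ afterwards.

• **LA-DR-learner.** A *schedule* consists of integers $0\le L_k\le K-k$ for $k=0,\dots,K$. Write $j_k=k+L_k+1$. The *look-ahead DR-learner* has three steps.

1. Estimate the propensities and clip them to $[\varepsilon,1]$.
2. For $k=K,\dots,1$ and each $c$, regress $Z^c_{k+1:j_k}$ on $H_k$ among patients with $A_k=c_k$. Clip the fit to $[-1,1]$ to get $\hat\mu^c_k$.
3. Regress $Z^{\bar a}_{1:j_0}-Z^{\bar b}_{1:j_0}$ on $H_1$. Clip the fit to $[-2,2]$ to get $\hat\theta$.

As in FHF, step 2 uses patients regardless of their earlier treatments. Taking all $L_k=0$ gives regression adjustment. Taking $L_0=K$ and the other $L_k=0$ gives FHF's DR-learner. Taking $L_k=K-k$ gives the sequential DR-learner.

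### 4.2 The square-root schedule

Let $\ell=\log(1/\varepsilon)$ and $\lambda=\log\kappa$. The constants $\kappa$ and $\alpha$ are defined formally in Section 5. We propose

$$L_k=\min\Big\{K-k,\ \Big\lceil2\sqrt{\lambda(K-k)/(\alpha\ell)}\Big\rceil\Big\},\qquad k\ge1.\tag{3}$$

Errors made at late stages pass through the most regressions, so those stages receive the shortest look-ahead and the least noisy labels.

## 5 Theoretical analysis

There is one regression task with target $f=\mu_k^c$ for each $k\ge1$ and $c$, and one with target $f=\theta$ for $k=0$. A base learner receives $m\le n$ i.i.d. trajectories, a label $Z$ for each, and a noise level $\sigma\ge1$ that it may use for tuning. The label is a function of the trajectory. This function may be random, but it is independent of the $m$ trajectories.

**Assumption 2 (Boundedness).** $\mathbb E[Y^2\mid H_K,A_K]\le1$. In particular, $|\mu_k^c|\le1$ for $k\le K$.

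**Assumption 3 (Estimation).** (i) There is $\kappa\ge1$ such that, for each task, the fit $\hat f$ satisfies

$$\|\hat f-f\|_*\le\sqrt{r(m/\sigma^2)}+\kappa\,\|T_kZ-f\|_*\quad\text{whenever}\quad\sup_h\mathbb E\big[T_k(Z^2)(h)\big]\le\sigma^2.\tag{4}$$

Here $r$ is the task's nonincreasing rate function, denoted $r^c_{\mu_k}$ or $r_{\rm PO}$. (ii) The fitted propensities satisfy $\|\hat\pi_k^c-\pi_k^c\|_*^2\le r^c_{\pi_k}\le1$.

**Assumption 4 (Sample splitting).** The data are split into $2K+1$ folds of size $m=\lfloor n/(2K+1)\rfloor\ge1$. Each stage has one fold for its propensities and one for its response functions. The remaining fold is used in step 3.

FHF's proof rests on their Lemma 2, which bounds the risk of a regression by a multiple of its oracle rate plus the squared label bias. Inequality (4) is a finite-sample form of that statement, with the multiple and the noise level made explicit. It holds for linear smoothers whose absolute weights sum to at most $\kappa$ (Appendix B). A smoother that reproduces constants and uses any negative weight has absolute weights summing to more than one. This is typical of local polynomial and series regression.

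**Theorem 1 (Any schedule).** *Let Assumptions 1–4 hold. For each sequence $c$, whose superscript we omit, put*

$$\delta_i=\frac{\sqrt{r_{\pi_i}}}{\varepsilon},\qquad G_{k,j}=\prod_{k<i<j}(1+\delta_i),\qquad\sigma_k=7\,G_{k,j_k}\,\varepsilon^{-L_k/2}.$$

*Starting from $e_{K+1}=0$, define*

$$B_k=G_{k,j_k}e_{j_k}+\sum_{k<i<j_k}G_{k,i}\,\delta_i\,e_i\quad(k\ge0),\qquad e_k=\sqrt{r_{\mu_k}(m/\sigma_k^2)}+\kappa B_k\quad(k\ge1).\tag{5}$$

*Use noise level $\sigma_k^c$ in step 2 and $\sigma=\sigma_0^{\bar a}+\sigma_0^{\bar b}$ in step 3. Then $\|\hat\mu_k^c-\mu_k^c\|_*\le e_k^c$, and*

$$\|\hat\theta-\theta\|_*\le\sqrt{r_{\rm PO}(m/\sigma^2)}+\kappa\big(B_0^{\bar a}+B_0^{\bar b}\big).\tag{6}$$

*In particular, for $L_k=K-k$ there is $C_\tau$, depending only on $(\tau,\varepsilon,\kappa)$, such that*

$$\|\hat\theta-\theta\|^2_*\le C_\tau\Big\{r_{\rm PO}(n/C_\tau)+\sum_c\sum_{k=1}^Kr^c_{\pi_k}\,r^c_{\mu_k}(n/C_\tau)\Big\}.\tag{7}$$

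*Proof.* See Appendix A.1. ∎

To study the horizon, we specialize to polynomial rates. Like FHF, we allow the CATE to be easier to learn than the response functions.

**Assumption 5 (Rates).** For some $0<\alpha\le\gamma\le1$, $C_0\ge1$ and $p\in[0,1]$,

$$r^c_{\mu_k}(M)=C_0M^{-\alpha},\qquad r_{\rm PO}(M)=C_0M^{-\gamma},\qquad r^c_{\pi_k}=p.$$

Define $\Phi(N)=\exp\big(2\sqrt{\alpha\lambda\ell N}\big)$ for $N\ge0$, set $\Phi(-1)=0$, and let

$$R(n,\tau)=1\wedge\min_{0\le L\le K}\ \max\Big\{(n\varepsilon^{L})^{-\gamma},\ n^{-\alpha}\,\Phi(\tau-L)\Big\}.\tag{8}$$

Taking $L=0$ shows that $R(n,\tau)\le1\wedge n^{-\alpha}\Phi(\tau)$. When $\gamma=\alpha$, the two sides agree within a factor $\kappa^2$ (Appendix A.2).

**Theorem 2 (Subexponential rate).** *Let Assumptions 1–5 hold. Use the schedule (3), and let $L_0$ attain the minimum in (8). Then*

$$\|\hat\theta-\theta\|_*^2\le CK^3e^{CK\sqrt p}\,\Big\{R(n,\tau)+K^2\,p\,n^{-\alpha}\,\Phi(\tau)\Big\},\tag{9}$$

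*where $C$ depends only on $(\varepsilon,\kappa,C_0)$. In particular, if $p\le K^{-2}$, then for another such constant*

$$\|\hat\theta-\theta\|_*^2\le CK^3\,n^{-\alpha}\exp\Big(2\sqrt{\alpha\,\tau\log\kappa\,\log(1/\varepsilon)}\Big).$$

*Proof.* See Appendix A.3. ∎

A sharper analysis of the earlier learners could not give this bound.

**Proposition 1.** *Compare always treating with never treating, and let $\tau\ge1$. There are a distribution and base learners satisfying Assumptions 1–3 and 5, with $\alpha=\gamma=1$, $p=0$ and $C_0=2\kappa^2/\varepsilon$, for which the following holds under sample splitting. FHF's PI-RA- and RA-learners have risk at least $\kappa^{2\tau}/n$. Their IPW- and DR-learners, and the unclipped sequential DR-learner, have risk at least $\varepsilon^{-\tau-1}/n$.*

*Proof.* See Appendix A.4. ∎

**Interpretation.** (i) For fixed $\tau$, the bound (7) keeps only the same-time products in (1). (ii) For growing $\tau$, the gain changes the rate in $n$. In the example of Proposition 1, let $\tau$ be a large multiple of $\log n$. The earlier learners are then inconsistent, while the LA-DR-learner has risk at most $n^{-1+o(1)}$. (iii) In this regime, with high probability, no patient in the data follows $\bar a$ throughout.

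## 6 Optimality of the square-root schedule

Let treatments be binary with $a_K\ne b_K$, and let $C_0\ge2\kappa^2/\varepsilon$. Define the minimax risk

$$\mathcal M(n,\tau)=\inf_{\hat\theta}\ \sup\ \|\hat\theta-\theta\|_*^2.$$

The supremum is over distributions and base learners satisfying Assumptions 1–3 and 5. The infimum is over all estimators. They may know the base learners and all constants, and they need not split the sample.

**Theorem 3 (Lower bound).** *For all $n\ge1$ and $\tau\ge0$,*

$$\mathcal M(n,\tau)\ \ge\ \max\Big\{\frac{R(nK,\tau)}{24\,\kappa^{1/\alpha}},\ \frac{(1-2\varepsilon)^2}{4}\,p\,n^{-\alpha}\Big\}.$$

*The first bound holds at a single history, with independently randomized treatments and known propensities.*

*Proof.* See Appendix A.5. ∎

Since $R(nK,\tau)\ge R(n,\tau)/K$, Theorems 2 and 3 match within a factor $O(K^4)$ when $p=0$. They do so as well when $\gamma=\alpha$ and $p\le K^{-2}$. For polynomial propensity rates, they determine the minimax exponent.

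**Corollary 1 (All horizons).** *Fix $\kappa>1$, $\varepsilon<1/2$ and $\beta>0$. Let $p=n^{-\beta}$ and*

$$\tau^*_n=\frac{\alpha\,\log^2n}{4\log\kappa\,\log(1/\varepsilon)}.$$

*For every sequence $\tau=\tau_n$, we have $\mathcal M(n,\tau)=n^{o(1)}\{R(n,\tau)+n^{-\alpha-\beta}\}$. Hence $\mathcal M(n,\tau)=n^{-\zeta+o(1)}$ with the following exponents.*

| Horizon | Exponent $\zeta$ |
|---|---|
| $\tau\log(1/\varepsilon)/\log n\to g\in[0,\infty)$ | $\max\{\alpha,\ \min(\gamma(1-g),\ \alpha+\beta)\}$ |
| $\log n\ll\tau\ll\log^2n$ | $\alpha$ |
| $\tau/\tau_n^*\to z\in(0,1]$ | $\alpha(1-\sqrt z)$ |

*Uniformly consistent estimation is possible if $\limsup\tau/\tau_n^*<1$. It is impossible if $\liminf\tau/\tau_n^*>1$.*

*Proof.* See Appendix A.6. ∎

The advantage of a simple CATE thus fades over horizons of order $\log n$. The exponent of a single regression survives until the horizon is of order $\log^2n$.

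**Discussion.** We have identified the cost of the horizon for meta-learners built from stable regressions. **Limitations.** A polynomial gap in $\tau$ remains, as does a factor $n^{o(1)}$ in the product term. Like FHF's stability condition, (4) is not verified for transformers. Assumption 5 requires that the response functions do not become harder to learn as the history grows, although Theorem 1 does not require this. Our tuning uses the constants in the assumptions, and we report no experiments. **Future directions.** It remains to choose the schedule from the data and to find the exact polynomial factor.

## A Proofs

### A.1 Proof of Theorem 1

Fix $c$, omit it, and set $\mu_0=\mu_1$. By Jensen's inequality and Fubini's theorem, $\|T_ig\|_*\le\|g\|_*$ for every random function $g$ of $H_{i+1}$.

We argue backward in $k$. Suppose that $\|\hat\mu_i-\mu_i\|_*\le e_i$ for all $i>k$, and write $j=j_k$. For $k\le i<j$, let

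$$\Delta_i=T_iZ_{i+1:j}-\mu_i,\qquad u_i^2=\sup_h\mathbb E\big[T_i(Z_{i+1:j}^2)(h)\big].$$

At the last index, $\|\Delta_{j-1}\|_*\le e_j$ and $u_{j-1}\le1$.

Now let $k<i<j$. The functions $\hat\mu_i$ and $Z_{i+1:j}$ use only the propensity estimates of stages after $i$. They are therefore jointly independent of $\hat\pi_i$. Moreover, $\|1-\pi_i/\hat\pi_i\|_*\le\delta_i$ and $\|\pi_i/\hat\pi_i\|_*\le1+\delta_i$.

**Bias.** Conditioning (2) on $H_i$ and then applying $T_{i-1}$ gives

$$\Delta_{i-1}=T_{i-1}\Big[\Big(1-\frac{\pi_i}{\hat\pi_i}\Big)(\hat\mu_i-\mu_i)+\frac{\pi_i}{\hat\pi_i}\Delta_i\Big].$$

By independence, $\|\Delta_{i-1}\|_*\le\delta_ie_i+(1+\delta_i)\|\Delta_i\|_*$. Iterating yields $\|\Delta_k\|_*\le B_k$.

**Second moment.** Put $q_i=(1+\delta_i)/\sqrt\varepsilon\ge\sqrt2$. For every $h$,

$$\mathbb E\big[\pi_i(h)/\hat\pi_i(h)^2\big]=\pi_i(h)^{-1}\,\mathbb E\big[(\pi_i(h)/\hat\pi_i(h))^2\big]\le q_i^2.$$

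Apply Minkowski's inequality to (2) conditionally on $H_i$. Independence and $|\hat\mu_i|\le1$ give $u_{i-1}\le1+q_i(u_i+1)$. Since $5q_i\ge7$, this implies $u_{i-1}+6\le q_i(u_i+6)$. Hence $u_k\le7\prod_{k<i<j}q_i=\sigma_k$.

**Regression.** The label $Z_{k+1:j}$ is independent of the fold on which it is regressed. For $k\ge1$, (4) gives $\|\hat\mu_k-\mu_k\|_*\le e_k$, because clipping cannot increase the error. For $k=0$, the difference of the two labels has bias at most $B_0^{\bar a}+B_0^{\bar b}$ and noise level at most $\sigma$. This proves (6).

**Full look-ahead.** If $L_k=K-k$, then $e_{j_k}=0$. All $\delta_i$, $G_{k,j}$ and $\sigma_k$ are bounded in terms of $(\tau,\varepsilon)$. Thus

$$e_k\lesssim\sqrt{r_{\mu_k}(n/C_\tau)}+\sum_{i>k}\delta_ie_i.$$

Backward induction gives $\sum_{i\ge k}\delta_ie_i\lesssim\sum_{i\ge k}\delta_i\sqrt{r_{\mu_i}(n/C_\tau)}$. Substituting into (6) proves (7). ∎

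### A.2 Two properties of $\Phi$

Write $S(N)=\sqrt{\alpha\lambda\ell N}$, so that $\Phi(N)=e^{2S(N)}$.

**Lemma 1.** *Let $N\ge0$ and $D\ge0$ be integers.*

*(a) If $1\le D\le N$ and $\alpha\ell D\ge2S(N)$, then $\kappa^2\Phi(N-D)\le\Phi(N)$.*

*(b) If $\alpha\ell D<2S(N)-\lambda$, then $D<N$ and $\kappa^2\Phi(N-D)\ge\Phi(N)$.*

*Proof.* If $\lambda=0$, (a) is trivial and (b) is vacuous. Let $\lambda>0$ and $S=S(N)$. For $D\le N$, we have $S(N-D)^2=S^2-\lambda\,\alpha\ell D$.

In (a), $S>0$ and $0\le S(N-D)^2\le S^2-2\lambda S$. So $S\ge2\lambda$ and $S(N-D)\le S-\lambda$.

In (b), the inequality $2S\le\alpha\ell N+\lambda$ gives $D<N$. Then $S(N-D)^2\ge(S-\lambda)^2$, so $S(N-D)\ge S-\lambda$. ∎

Part (b) proves the claim after (8). Let $\gamma=\alpha$. If $\alpha\ell L\ge2S(\tau)-\lambda$, the first entry of the maximum is at least $n^{-\alpha}\Phi(\tau)/\kappa$. Otherwise, the second entry is at least $n^{-\alpha}\Phi(\tau)/\kappa^2$.

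### A.3 Proof of Theorem 2

Put

$$\delta=\sqrt p/\varepsilon,\qquad y=1+\delta,\qquad x=y+\kappa\delta,\qquad\rho=\sqrt{C_0}\,\big(49/(\varepsilon m)\big)^{\alpha/2}.$$

We show by induction on $N=K-k$ that

$$e_k\le\rho\,(N+1)\,x^N\,e^{S(N)}\qquad(1\le k\le K).\tag{10}$$

Write $L=L_k$. The recursion (5) splits $e_k$ into three terms.

**Noise.** By (3), $\alpha\ell L/2\le S(N)+\alpha\ell/2$. Since $\sigma_k=7y^L\varepsilon^{-L/2}$ and $\alpha\le1$,

$$\sqrt{r_{\mu_k}(m/\sigma_k^2)}\le\rho\,y^Le^{S(N)}.$$

**Error at the end of the look-ahead.** This term vanishes if $L=N$. Otherwise $\alpha\ell(L+1)\ge2S(N)$, and Lemma 1(a) gives $\kappa e^{S(N-L-1)}\le e^{S(N)}$. In both cases, the induction hypothesis yields

$$\kappa\,y^Le_{k+L+1}\le\rho\,y^L(N-L)\,x^{N-L}e^{S(N)}.$$

The first two terms therefore sum to at most $\rho(N+1)e^{S(N)}\,y^Lx^{N-L}$.

**Product terms.** Since $\kappa\delta=x-y$, the induction hypothesis and telescoping give

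$$\kappa\delta\sum_{l=1}^Ly^{l-1}e_{k+l}\le\rho(N+1)e^{S(N)}(x-y)\sum_{l=1}^Ly^{l-1}x^{N-l}=\rho(N+1)e^{S(N)}\big(x^N-y^Lx^{N-L}\big).$$

Adding the three terms proves (10), including the base case $N=L=0$.

For the final regression, let $L=L_0$. From (5) and (10),

$$B_0^c\le\rho Kx^K\Big\{\sqrt{\Phi(\tau-L)}+K\delta\sqrt{\Phi(\tau)}\Big\}.$$

Also $r_{\rm PO}(m/\sigma^2)\le196\,C_0\,x^{2K}(m\varepsilon^L)^{-\gamma}$. Insert these bounds into (6), and use $m\ge n/(6K)$ and $x^K\le e^{(1+\kappa)K\delta}$. This proves (9) when the minimum over $L$ in (8) is at most 1. Otherwise $R(n,\tau)=1$, and (9) follows from $|\hat\theta-\theta|\le4$. ∎

### A.4 Proof of Proposition 1

Let the treatments be independent, with known probabilities $\mathbb P(A_k=a_k)=\varepsilon$. Let $Y$ be an independent fair sign if $A_K=a_K$, and zero otherwise. All response functions and the CATE vanish. The learners for $\bar b$ return zero, and the final learner returns the sample mean.

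For $\bar a$, let $E_1=\{A_1=a_1\}$ and $E_k=\{A_{k-1}\ne a_{k-1},\,A_k=a_k\}$ for $k\ge2$. Let $\psi_k=\kappa$ if $k\ge2$ and $A_{k-1}=a_{k-1}$, and $\psi_k=1$ otherwise. Learner $k$ returns $\hat\omega_k\psi_k$, where $\hat\omega_k$ is the sample mean of $Z\mathbb 1_{E_k}/\mathbb P(E_k)$.

Given the label function, the mean of $\hat\omega_k$ is an average of the label bias. Its expected conditional variance is at most $2\sigma^2/(\varepsilon m)$. So (4) holds with the stated constants.

In the PI-RA-learner, the label on $E_k$ is $\kappa\hat\omega_{k+1}$ for $k<K$. The estimate therefore has conditional mean $\kappa^\tau\hat\omega_K$ given $\hat\omega_K$. The same is true of the RA-learner, whose label is $\kappa\hat\omega_2$ if $A_1=a_1$ and $\hat\omega_1$ otherwise. Since $\mathbb E\hat\omega_K^2\ge1/n$, Jensen's inequality gives the first claim.

For the other learners, the final label is $\varepsilon^{-K}Y\prod_kI_k^{\bar a}$ plus terms that do not involve that patient's $Y$. The randomness of these outcomes alone contributes variance at least $\varepsilon^{-K}/n$. ∎

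### A.5 Proof of Theorem 3

We use Le Cam's bound in the following form. Suppose that a parameter equals $\pm v$ under two laws of the data, or under two mixtures of laws, at total variation distance at most $1/2$. Then every estimator has maximal mean squared error at least $v^2/4$.

In our construction, a patient receives a noisy reward after following $\bar a$ for long enough. A deviation starts a new run with a smaller expected reward. Large rewards are so rarely collected that their sign cannot be detected. At any one stage, however, all pending rewards are within a factor $\kappa$ of each other, which keeps the regressions stable.

**Step 1: Parameters.** Let $\nu=nK$, $R=R(\nu,\tau)$ and $\eta^2=1/(6\kappa^{1/\alpha})$. For $s=1,\dots,K$, set

$$x_s=\min\{R,\ \nu^{-\alpha}\Phi(K-s)\},\qquad v_s=\eta\sqrt{x_s}.$$

The sequence $x_s$ is nonincreasing, $x_1=R\le1$, and $v_s\le1/2$. Let

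$$w_1=x_1^{1/\gamma-1},\qquad w_s=x_s^{1/\alpha-1}\quad(s\ge2).$$

Then $x_s^{1/\alpha-1}\le w_s\le1$ for all $s$. Let $t_s$ be the largest $k\in\{s,\dots,K\}$ with $v_s\le\kappa v_k$, and put $D_s=t_s-s+1$. We claim that

$$\varepsilon^{D_s}w_sx_s\le\kappa^{1/\alpha}/\nu\qquad\text{for all }s.\tag{11}$$

Let $s\ge2$ and $N=K-s$. If $\alpha\ell D_s<2S(N)-\lambda$, then Lemma 1(b) gives $t_s<K$ and $x_s\le\kappa^2x_{t_s+1}$. This contradicts the maximality of $t_s$. Therefore

$$\varepsilon^{D_s}w_sx_s=\varepsilon^{D_s}x_s^{1/\alpha}\le\nu^{-1}e^{2S(N)/\alpha-\ell D_s}\le\kappa^{1/\alpha}/\nu.$$

For $s=1$, take $L=t_1=D_1$ in the definition of $R$. If $t_1=K$, the second entry of the maximum is zero. If $t_1<K$, then $x_{t_1+1}<x_1=R$, so that entry equals $x_{t_1+1}$. In both cases it is smaller than $R$. Hence $R\le(\nu\varepsilon^{D_1})^{-\gamma}$, which gives (11).

**Step 2: Two distributions.** Let $\omega\in\{-1,1\}$, and let $H_1=U$ be uniform on $[0,1]$. Each treatment is drawn independently of the past, with $\mathbb P(A_k=a_k)=\varepsilon$. The start of the current run is

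$$s_k=1+\max\big(\{0\}\cup\{j<k:A_j\ne a_j\}\big),$$

which is a function of $H_k$. Put $Y_0=0$. Writing $s=s_k$, generate the outcome of stage $k$ as follows.

- If $A_k\ne a_k$ or $k<t_s$, then $Y_k=0$.
- If $A_k=a_k$ and $k=t_s$, then $Y_k$ is a new random sign with mean $\omega v_s\mathbb 1\{U\le w_s\}$.
- If $A_k=a_k$ and $k>t_s$, then $Y_k=Y_{k-1}$.

Set $Y=Y_K$. Assumptions 1 and 2 hold. Since $b_K\ne a_K$, all $\mu_k^{\bar b}$ with $k\le K$ vanish.

If $k\le t_{s_k}$, then $Y_{k-1}=0$, and following $\bar a$ from stage $k$ collects the pending reward. If $k>t_{s_k}$, following $\bar a$ preserves $Y_{k-1}$. Thus

$$\mu_k^{\bar a}=Y_{k-1}+\omega\phi_k,\qquad\phi_k=v_{s_k}\mathbb 1\{U\le w_{s_k},\ k\le t_{s_k}\},\qquad\theta=\omega\phi_1.$$

The function $\phi_k$ of $H_k$ does not depend on $\omega$. It satisfies

$$Y_{k-1}\phi_k=0,\qquad\phi_k\in\{0\}\cup[v_k,\kappa v_k],\qquad\mathbb E\phi_k^2\ge\tfrac12w_kv_k^2.\tag{12}$$

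The second property holds because $s\le k\le t_s$ implies $v_k\le v_s\le\kappa v_{t_s}\le\kappa v_k$. The third holds because $\mathbb P(s_k=k)\ge1-\varepsilon\ge1/2$.

**Step 3: Base learners.** The propensity learners return the known propensities, and the response learners for $\bar b$ return zero. For $\mu_k^{\bar a}$, let $M=m/\sigma^2$.

If $x_k\le M^{-\alpha}$, the learner returns $Y_{k-1}$. By (12), its squared error is at most $\kappa^2v_k^2\le C_0M^{-\alpha}$.

Otherwise, it returns the one-dimensional projection estimate $Y_{k-1}+\hat\omega\phi_k$, where $\hat\omega$ is the sample mean of

$$I_k^{\bar a}\,\phi_k\,Z\big/\big(\varepsilon\,\mathbb E\phi_k^2\big).$$

Let $\Delta=T_kZ-\mu_k^{\bar a}$. Given the label function, $\hat\omega$ has mean $\omega+\int\phi_k\Delta\,d\mathbb P/\mathbb E\phi_k^2$. By Minkowski's inequality and (12), the second term has root mean square at most

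$$\|\Delta\|_*\,\mathbb E\phi_k/\mathbb E\phi_k^2\le\|\Delta\|_*/v_k.$$

The expected conditional variance of $\hat\omega$ is at most $1/(M\varepsilon\,\mathbb E\phi_k^2)$. Multiplying by $\phi_k\le\kappa v_k$ gives

$$\|\hat f-\mu_k^{\bar a}\|_*\le\Big(\frac{2\kappa^2}{\varepsilon Mw_k}\Big)^{1/2}+\kappa\|\Delta\|_*.$$

Here $w_k\ge x_k^{1/\alpha-1}\ge M^{\alpha-1}$, so (4) holds with rate $C_0M^{-\alpha}$.

For the CATE, use the learner for $k=1$ with $\gamma$ in place of $\alpha$ and $1$ in place of $I_1^{\bar a}/\varepsilon$. Since $w_1=x_1^{1/\gamma-1}$, the same calculation gives rate $C_0M^{-\gamma}$. None of these learners depends on $\omega$.

**Step 4: Indistinguishability.** The two laws differ only in the new random signs. A run starting at $s$ produces a sign with nonzero mean with probability at most $\varepsilon^{D_s}w_s$. For $0\le v\le1/2$, the Kullback–Leibler divergence between signs with means $v$ and $-v$ is

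$$v\log\frac{1+v}{1-v}\le3v^2.$$

By the chain rule and (11), the divergence between the two laws of the sample is at most

$$3n\eta^2\sum_{s=1}^K\varepsilon^{D_s}w_sx_s\le3\eta^2\kappa^{1/\alpha}=\tfrac12.$$

Pinsker's inequality bounds the total variation distance by $1/2$. At $U=0$, the CATE is $\pm v_1$. Le Cam's bound gives risk at least $v_1^2/4=R/(24\kappa^{1/\alpha})$.

**Step 5: The product term.** This part uses the standard hidden-sign construction (Robins and Ritov, 1997; Balakrishnan et al., 2023). Let $H_1=U$ be uniform on $[0,1]$. Split this interval into $2n^2$ equal cells, and let $\xi=\xi(U)$ be a sign that is constant on each cell. The first $K-1$ treatments are fair coins, and there are no other intermediate variables.

Put $d=(1-2\varepsilon)\sqrt p$ and $v=n^{-\alpha/2}/2$. Let $W=1$ if $A_K=a_K$ and $W=-1$ otherwise. For $w,y\in\{-1,1\}$, set

$$\mathbb P(W=w,\,Y=y\mid H_K)=\tfrac14(1-w\omega d\,\xi)\big(1+yv(\xi+w\omega d)\big).$$

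Assumptions 1 and 2 hold, and $\theta\equiv2vd\omega$. The following learners satisfy Assumptions 3 and 5.

- The propensity learners return $1/2$, with squared error at most $p$.
- The response learners return zero, with squared error at most $4v^2\le M^{-\alpha}$, since $M\le n$.
- The CATE learner returns the sample mean if $M\ge1$, and zero otherwise.

Draw the cell signs independently and uniformly. The displayed probability averages to $1/4$ over $\xi$, for either value of $\omega$. The two mixtures therefore agree on the event that no two patients share a cell, which has probability at least $1/2$. Le Cam's bound gives risk at least $v^2d^2$. ∎

### A.6 Proof of Corollary 1

Suppose that $R(n',\tau)<1$ for some $n'$. The minimizing $L$ then satisfies $L<\log n'/\ell$, and either $L=K$ or $\Phi(\tau-L)<(n')^\alpha$. Hence $K=O(\log^2n')$.

**Lower bound.** If $R(nK,\tau)=1$, Theorem 3 bounds $\mathcal M$ below by a positive constant. Otherwise $K=O(\log^2(nK))$, so $K=O(\log^2n)$. Theorem 3 and $R(nK,\tau)\ge R(n,\tau)/K$ then give the claimed lower bound.

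**Upper bound.** If $R(n,\tau)=1$, use the estimator zero. Otherwise $K=O(\log^2n)$, so $K^5e^{CK\sqrt p}=n^{o(1)}$. The minimizing $L$ has $\Phi(L)=n^{o(1)}$. Subadditivity of the square root gives

$$\Phi(\tau)\le\Phi(L)\max\{1,\Phi(\tau-L)\}.\tag{13}$$

Thus $p\,n^{-\alpha}\Phi(\tau)\le n^{o(1)}\{n^{-\alpha-\beta}+R(n,\tau)\}$, and Theorem 2 gives the claimed upper bound.

**Exponents.** The choices $L=0$ and $L=K$, together with (13), show that

$$R(n,\tau)=n^{o(1)}\min\big\{1,\ (n\varepsilon^K)^{-\gamma},\ n^{-\alpha}\Phi(\tau)\big\}.$$

Since $\Phi(\tau)=n^{\alpha\sqrt{\tau/\tau_n^*}}$, this yields the table and consistency below $\tau_n^*$.

Finally, let $\liminf\tau/\tau^*_n>1$. Then $\log(nK)=o(\tau)$ and $\log K=o(\sqrt\tau)$. For large $n$, every $L\le\log(nK)/\ell$ therefore satisfies $L<K$ and $\Phi(\tau-L)\ge(nK)^\alpha$. Hence $R(nK,\tau)=1$, and Theorem 3 rules out consistency. ∎

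## B Mathematical details regarding Assumption 3

Consider a linear smoother $\hat f(h)=\sum_iw_i(h)Z^{(i)}$. Its weights may depend on $\sigma$ and on the pairs $(H_k^{(i)},A_k^{(i)})$, and they vanish when $A_k^{(i)}\ne c_k$. For $k=0$, read $H_1$ for $H_k$ and omit the treatments. Suppose that $\sum_i|w_i(h)|\le\kappa$. With $\Delta=T_kZ-f$,

$$\hat f(h)-f(h)=\Big[\sum_iw_if(H_k^{(i)})-f(h)\Big]+\sum_iw_i\big[Z^{(i)}-T_kZ(H_k^{(i)})\big]+\sum_iw_i\Delta(H_k^{(i)}).$$

Given the design and the label function, the summands of the middle term are independent and centered. That term therefore has second moment at most $\sigma^2\,\mathbb E\sum_iw_i(h)^2$. The function $\Delta$ is independent of the design, so Minkowski's inequality bounds the root mean square of the last term by $\kappa\|\Delta\|_*$. Thus (4) holds whenever

$$\Big\|\sum_iw_i(\cdot)f(H_k^{(i)})-f\Big\|_*+\sigma\sup_h\Big(\mathbb E\sum_iw_i(h)^2\Big)^{1/2}\le\sqrt{r(m/\sigma^2)}.$$

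For example, suppose that at bandwidth $b$ the first term is $O(b^s)$ and $\mathbb E\sum_iw_i^2=O(1/(mb^d))$. Choosing $b=(\sigma^2/m)^{1/(2s+d)}$ gives the rate in Assumption 5 with exponent $2s/(2s+d)$. When $m<\sigma^2$, the zero function attains that rate with $C_0=4$.
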